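# On the Optimal Convergence Order of Transformers in In-Context Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhou, Shen and Yang (2025) proved that a $K$-layer decoder-based Transformer recovers an $S$-sparse vector in $\mathbb R^d$ from $O(S^2\log d)$ in-context measurements with error $e^{-\alpha K}$. We show that the same architecture, with two attention heads and $O(S\log d)$ measurements, attains error $\exp(-3^{K-K_0})$. The offset $K_0$ is $O(S\log d)$ for every distribution of sparse vectors. It drops to the logarithm of $S$ times the dynamic range when the nonzero entries are bounded away from zero. We also prove that the base $3$ is optimal. For a fixed continuous task distribution and a fixed, sufficient layer size, the depth needed for error $\varepsilon$ is therefore $(1+o(1))\log_3\log(1/\varepsilon)$. The unrolled algorithm behind the earlier theorem needs exponentially more layers, however its parameters are chosen.

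## 1 Introduction

In in-context learning (ICL), a Transformer with frozen weights solves a new task from examples in its prompt. A common way to study this ability is to construct weights under which the forward pass runs a learning algorithm. The convergence rate of that algorithm then bounds the depth needed for the task.

Sparse recovery is a useful test case, because the network must find a support as well as solve a linear system. Bai et al. (2023) treated it by proximal gradient descent. Liu et al. (2025) showed that a causally masked Transformer can run a learning-to-optimize (L2O) algorithm, LISTA-VM. Their main theorem gives error $b_\beta e^{-\alpha_nK}$ after $K$ layers, once the number $n$ of demonstrations is of order $S^2\log(d/\delta)$. Here $b_\beta$ bounds the signal and $\delta$ is the failure probability. Both constructions spend one layer on one first-order step, which leaves a question open:

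> *What is the fastest rate, as a function of depth, at which a Transformer can solve in-context sparse recovery?*

We determine the order of this rate in the model of Liu et al. The contributions are the following.

- **Cubic convergence from fewer measurements.** With $n\gtrsim S\log d+\log(1/\delta)$, every layer after the first $K_0$ cubes the relative error (Theorem 3). No extra tokens or positional encodings are used.
- **A matching lower bound.** No choice of weights gives a larger base than $3$. Moreover, LISTA-VM cannot do better than $\exp(-O(K^2\log K))$ on a fixed continuous task distribution, so retuning the earlier construction cannot give our rate (Theorem 5).
- **Label prediction at the same rate.** A linear read-out suffices, and a query read-out cannot improve the order (Corollary 6).

The table gives the resources needed for relative error $\varepsilon$ at constant $\delta$. In the first row the error is relative to $b_\beta$. A *separated* signal has norm at most $b$ and nonzero entries of magnitude at least $\mu$.

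| Result | Signals | Demonstrations | Embedding dimension | Layers |
|---|---|---|---|---|
| Liu et al. (2025) | bounded | $O(S^2\log d)$ | $2d+2$ | $\alpha_n^{-1}\log\frac1\varepsilon$ |
| Theorem 3(a) | any distribution | $O(S\log d)$ | $O(d)$ | $\log_3\log\frac1\varepsilon+O(S\log d)$ |
| Theorem 3(b) | separated | $O(S\log d)$ | $O(d+S^2)$ | $\log_3\log\frac1\varepsilon+O(\log\frac{2Sb}\mu)$ |
| Proposition 4 | separated | $O(S\log\frac{ed}S)$ | $O(d)$ | $O(\log\log\frac1\varepsilon+\log\frac{2Sb}\mu)$ |
| Theorem 5 | continuous | any fixed number | any fixed size | at least $(1-o(1))\log_3\log\frac1\varepsilon$ |

## 2 Related Works

**Transformers for sparse problems.** The closest work is Liu et al. (2025), whose architecture, embedding and data model we adopt. Bai et al. (2023), Li et al. (2025), Tire et al. (2026) and Cheng et al. (2026) emulate proximal gradient steps for $\ell_1$-regularized objectives. Chen et al. (2024) study how multiple heads preprocess sparse regression data. We know of no earlier doubly exponential rate for Transformers on sparse recovery.

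**Higher-order methods in Transformers.** For dense least squares, Fu et al. (2023) and Giannou et al. (2024) implement Newton's matrix iteration, which reaches error $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps on well-conditioned data. Their Newton layers use unmasked attention, and they do not search for a support. Giannou et al. also discuss the classical higher-order iterations, whose cubic scalar case we use. Lai et al. (2024) observe that $K$ ReLU attention layers compute a spline of degree at most $3^K$. Our lower bound combines this with piece counting in the style of Telgarsky (2016).

**Algorithms for sparse recovery.** Soft thresholding with decreasing thresholds converges linearly under restricted isometry (Xiao and Zhang, 2013; Zhang et al., 2015). Lemma A.2 is a version of that known result. HyperLISTA (Chen et al., 2021) first finds the support and then switches to conjugate gradients. It converges superlinearly under coherence and minimum-signal conditions, with instance-dependent parameters. Our case (b) follows the same two-phase plan.

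We also use Zhang's (2011) analysis of orthogonal matching pursuit (OMP), Csanky's (1976) determinant algorithm, and the dyadic intervals of Fenwick (1994). Postponing all divisions to the end is a standard device in algebraic computation. Our task is to carry out these computations under a causal mask, with two heads and few tokens.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for a standard basis vector, and $\odot$ for the entrywise product. The functions $\sigma(t)=\max(t,0)$ and $\mathcal S_\theta(t)=\sigma(t-\theta)-\sigma(-t-\theta)$ act entrywise. Throughout, $d\ge2$ and $1\le S\le d$.

### 3.1 Transformer Architecture

A layer with $M$ heads updates tokens $h_i\in\mathbb R^D$ by masked attention and then by an MLP with $D'$ hidden units:

$$
h_i\leftarrow h_i+\frac1i\sum_{a=1}^M\sum_{j\le i}\sigma\big(\langle Q_ah_i,K_ah_j\rangle\big)V_ah_j,
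\qquad
h_i\leftarrow h_i+W_2\,\sigma(W_1h_i+\mathbf b).
$$

This is the layer of Liu et al. As in their work, arithmetic is exact.

### 3.2 In-context Learning by Transformers

A prompt consists of demonstrations $(x_n,y_n)_{n\le N}$ and a query $x_{N+1}$. We use the $2N+1$ tokens of Liu et al., padded with zeros to dimension $D$:

$$
h_{2n-1}=(x_n,0,\mathbf 0_d,1,\mathbf 0),\qquad h_{2n}=(x_n,y_n,\mathbf 0_d,0,\mathbf 0).
$$

Token $2n+1$ sees $n$ demonstrations and $x_{n+1}$. After $K$ layers, fixed linear maps of this token give an estimate $\hat\beta_n^{(K)}$ and a prediction $\hat y_{n+1}^{(K)}$.

## 4 Transformer as a Third-Order Algorithm for In-context Sparse Recovery

### 4.1 In-context Sparse Recovery

**Assumption 1.** The vectors $x_n$ are i.i.d. and centered, with a diagonal positive definite covariance $\Sigma$. The vector $\Sigma^{-1/2}x_n$ has sub-Gaussian norm at most $\kappa$. The signal $\beta^*\sim P_\beta$ is independent of them and has at most $S$ nonzero entries. The labels are $y_n=\langle x_n,\beta^*\rangle$.

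This is the setting of Liu et al. without their boundedness conditions. The letter $C$ denotes constants depending only on $\kappa$.

For $0<\mu\le b$, let $\mathcal B(b,\mu)$ be the set of $S$-sparse $\beta$ such that $\|\Sigma^{1/2}\beta\|\le b$ and every nonzero entry of $\Sigma^{1/2}\beta$ has magnitude at least $\mu$.

### 4.2 Classical Algorithms

Let $X_n$ have rows $x_1^\top,\dots,x_n^\top$. LISTA-VM starts from zero and iterates

$$
\beta^{(k+1)}=\mathcal S_{\theta_k}\Big(\beta^{(k)}-\tfrac1{2n+1}M^{(k)}X_n^\top\big(X_n\beta^{(k)}-y_{1:n}\big)\Big),\tag{1}
$$

where $M^{(k)}$ and $\theta_k$ are learned.

OMP repeatedly selects the coordinate most correlated with the residual and refits by least squares. It terminates exactly, but it divides at every step, and a Transformer layer cannot divide.

A single division can be approximated quickly. If $z=(1-\eta)\beta^*$, the update

$$
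z\leftarrow(1+\eta+\eta^2)z,\qquad \eta\leftarrow\eta^3\tag{2}
$$

preserves this relation and cubes the error.

### 4.3 Transformer Can Provably Reduce Sparse Recovery to One Division

The first part of our network makes no approximation error. It returns $\beta^*$ as a vector numerator and a scalar denominator.

**Theorem 1 (Exact fraction).** *Let Assumption 1 hold, let $\delta\in(0,1)$, and let*

$$N\ge N_0:=\big\lceil C\big(S\log d+\log(1/\delta)\big)\big\rceil .$$

*In each case below there is a two-head Transformer with $K_1$ layers and $D'=O(D+N)$ with the following property. With probability at least $1-\delta$, every output token $i>2N_0$ contains $(\Delta,\Delta\beta^*)$, for a number $\Delta\in[2^{-30S},2^{30S}]$.*

*(a) For any given $P_\beta$, one can take $D=O(d)$ and $K_1=O(S\log d)$.*

*(b) For the class $\mathcal B(b,\mu)$, one can take $D=O(d+S^2)$ and $K_1=O(\log(2Sb/\mu))$. The event depends only on the $x_n$, and on it the conclusion holds for all $\beta^*\in\mathcal B(b,\mu)$.*

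The second part performs one step of (2) per layer.

**Theorem 2 (Cubic division).** *The Transformer of Theorem 1 can be extended by $O(1)$ layers and then by copies of one fixed layer, all with two heads and widths of the same order, so that the following holds on the same event. For some $\eta\in[0,1/9]$, after any number $k\ge0$ of copies,*

$$
\hat\beta_n=(1-\eta^{3^k})\beta^*,\qquad \hat y_{n+1}=(1-\eta^{3^k})y_{n+1}\qquad\text{for all }N_0\le n\le N .
$$

Both theorems are proved in Appendix A.

**Remark 1 (Size).** The theorem of Liu et al. applies to an underdetermined problem only when $S^2\log d\lesssim N\le d$. Throughout that range, both $D$ and $D'$ are $O(d)$ in both of our cases.

## 5 Performance of Transformers for In-context Sparse Recovery

### 5.1 Sparse Vector Estimation

**Theorem 3 (Cubic convergence of ICL).** *Let Assumption 1 hold, let $\delta\in(0,1)$, and let $N\ge N_0=\lceil C(S\log d+\log(1/\delta))\rceil$. There is a sequence of two-head layers with $D'=O(D+N)$ such that, with probability at least $1-\delta$, simultaneously for all $N_0\le n\le N$ and all $K\ge K_0$,*

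$$
\big\|\hat\beta_n^{(K)}-\beta^*\big\|\le\|\beta^*\|\exp\big(-3^{K-K_0}\big).
$$

*(a) For any given $P_\beta$, this holds with $D=O(d)$ and $K_0=O(S\log d)$.*

*(b) Uniformly over $\beta^*\in\mathcal B(b,\mu)$, it holds with $D=O(d+S^2)$ and $K_0=O(\log(2Sb/\mu))$.*

*Proof.* Apply Theorems 1 and 2 with $K_0=K_1+O(1)$, and use $\eta\le1/9<e^{-1}$. ∎

*Main challenge and key ideas of the construction.* With two heads, a token can form only a bounded number of scalar–vector products of its own entries per layer. Matrices must therefore be spread over many tokens. Under a causal mask, those tokens cannot be updated with anything computed at a later position.

We write each intermediate matrix once, into a fresh group of prompt tokens, and show that $O(S\log(2S))$ tokens suffice. In case (b), these groups run a parallel determinant algorithm on the identified support.

In case (a), some entries may be arbitrarily small, so no fixed thresholding schedule of bounded length is available. We run OMP without division. Its stored basis vectors need a common denominator, which changes at every step. Keeping one denominator per dyadic interval of steps means that each vector is copied only $O(\log(2S))$ times.

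**Remark 2 (Gaussian coefficients).** Suppose $\Sigma=I$ and the nonzero entries are standard Gaussian, as in the experiments of Liu et al. A union bound and Markov's inequality give $\beta^*\in\mathcal B(\sqrt{S/\delta},\delta/S)$ with probability at least $1-2\delta$. Hence

$$\log_3\log(1/\varepsilon)+O(\log(2S/\delta))$$

layers give relative error $\varepsilon$ with probability at least $1-3\delta$.

**Remark 3 (Small depth).** Theorem 3 says nothing for $K<K_0$. There one can use the network of Liu et al. with different thresholds. Take $\Sigma=I$, $\|\beta^*\|\le b$, a fixed $n$, and $M^{(k)}=\frac{2n+1}nI$. Fact 1 and Lemma A.2 give error at most $b(5\rho_n)^K$ with probability at least $1-\delta$, provided

$$\rho_n:=C\sqrt{\big(S\log(ed/S)+\log(1/\delta)\big)/n}<1/5 .$$

So the factor $S^2$ is unnecessary at every depth.

**Remark 4 (Noise).** In case (b), suppose every label is perturbed by at most $\mu/40$. The construction then converges at the same rate to the least-squares fit on the true support, computed from the demonstrations it uses. This is proved at the end of Appendix A.3.

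If the leading constant in the depth is not important, both the width and the prompt in case (b) can be reduced.

**Proposition 4.** *Let Assumption 1 hold, let $\delta\in(0,1)$ and $\varepsilon\in(0,1/4]$, and let $N\ge N_0':=\lceil C(S\log(ed/S)+\log(1/\delta))\rceil$. There is a two-head Transformer with $D=O(d)$, $D'=O(d+N)$ and*

$$K=O\big(\log(2Sb/\mu)+\log\log(1/\varepsilon)\big)$$

*such that, with probability at least $1-\delta$, $\|\hat\beta_n^{(K)}-\beta^*\|\le\varepsilon\|\beta^*\|$ for all $\beta^*\in\mathcal B(b,\mu)$ and all $N_0'\le n\le N$.*

The proof is in Appendix B.1.

### 5.2 Optimality of the Convergence Order

A lower bound needs some continuity, since finitely many prompts can be memorized. Call the task distribution *continuous* if $x_n$ has a density, $\beta^*\ne0$ almost surely, and the nonzero entries of $\beta^*$ have a joint density given the support.

For a fixed $n$, put $Z_u=(ux_1,\dots,ux_n,\beta^*/u)$. Choose $\tau\in(0,1]$ so that the laws of $Z_u$ and $Z_1$ are within total variation distance $1/8$ for all $u\in[1,1+\tau]$. Such a $\tau$ exists for every continuous task distribution. For Gaussian measurements and centered Gaussian coefficients, $\tau=1/(8\sqrt{nd+S})$ works.

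**Theorem 5 (Lower bound).** *Let Assumption 1 hold with a continuous task distribution. Suppose that $\|\hat\beta_n-\beta^*\|\le\varepsilon\|\beta^*\|$ with probability at least $1/2$. For an absolute constant $C_0$ and every $K\ge1$:*

*(a) If $\hat\beta_n$ is computed by a $K$-layer Transformer with arbitrary weights, and $W=1+M(2n+1)^2+D'(2n+1)$, then*

$$\log(1/\varepsilon)\le C_0\,3^K K\big(K+\log(W/\tau)\big).$$

*(b) If $\hat\beta_n$ is the $K$-th iterate of (1), with arbitrary fixed parameters, then*

$$\log(1/\varepsilon)\le C_0K^2\log(dK/\tau).$$

The proof, including the claims about $\tau$, is in Appendix B.2.

**Remark 5 (Optimal depth).** Fix a continuous task distribution, $\delta=1/2$, a length $N_0\le n\le N$, and a layer size at least that of Theorem 3(a). Let $K^*(\varepsilon)$ be the least depth giving relative error $\varepsilon$ with probability at least $1/2$. Theorems 3 and 5 give, as $\varepsilon\to0$,

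$$
\log_3\log\tfrac1\varepsilon-O\big(\log\log\log\tfrac1\varepsilon\big)\ \le\ K^*(\varepsilon)\ \le\ \log_3\log\tfrac1\varepsilon+O(S\log d).
$$

On the same tasks, LISTA-VM needs at least $(\log\frac1\varepsilon)^{1/2-o(1)}$ iterations.

### 5.3 Label Prediction

Liu et al. obtain different bounds for a linear read-out and for a query read-out $h_{2n+1}^\top Vx_{n+1}$. The optimal order is the same for both.

**Corollary 6.** *On the event of Theorem 3, a linear read-out satisfies*

$$|\hat y_{n+1}^{(K)}-y_{n+1}|\le|y_{n+1}|\exp(-3^{K-K_0})$$

*for all $N_0\le n\le N$ and $K\ge K_0$. Conversely, for a continuous task distribution, the bound of Theorem 5(a) holds whenever a linear or query read-out achieves $|\hat y_{n+1}-y_{n+1}|\le\varepsilon|y_{n+1}|$ with probability at least $1/2$.*

The first claim follows from Theorem 2. The second is proved in Appendix B.2.

## 6 Conclusion

Decoder-based ReLU Transformers solve in-context sparse recovery with convergence order exactly three, and two heads and $O(S\log d)$ demonstrations suffice to attain it.

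These results concern what the architecture can represent in exact arithmetic. They do not show that training finds such weights. In Theorem 3(a), the weights depend on $P_\beta$ and we give no uniform bound on their magnitude, although the depth and widths do not depend on $P_\beta$. We do not claim that $N_0$ or $K_0$ is minimal. Whether $K_0$ can be polylogarithmic for every signal distribution remains open.

# Supplementary Materials

## A Deferred Proofs in Section 4.3

### A.1 Transformer Structure

We build layers that act exactly on the compact set of prompts with $\|x_n\|\le R$ and $|y_n|\le R$ for all $n$. The radius $R$ is fixed in Section A.2. Layers are continuous, so every intermediate coordinate is bounded on this set. In each layer, $B$ denotes a sufficiently large constant, chosen after the preceding layers.

A *register* is a fixed group of coordinates. We use a bounded number of registers and clear scratch registers after use. A *block* is a set of token positions. "Prescribed" means fixed in advance, independently of the prompt.

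**Lemma A.1.** *Each of the following takes $O(1)$ layers with two heads and $D'=O(D+N)$.*

1. *Overwrite a register by a one-hidden-layer ReLU function of the token with $O(D+N)$ units. This includes multiplying a register entrywise by a $0/1$ register.*
2. *Write a prescribed position-dependent vector into each token.*
3. *Given prescribed disjoint blocks, a prescribed block $A(i)$ (or none) for each token $i$, and registers $q,k,v$, write $\sum_{j\in A(i),\,j\le i}\langle q_i,k_j\rangle v_j$ into token $i$.*

*Proof.* (1) Set the value matrices to zero. The MLP cancels the old content $v$ by adding $\sigma(-v)-\sigma(v)$, and adds the new content. For $g\in\{0,1\}$ and $|v|\le B$,

$$gv=\sigma(v-B(1-g))-\sigma(-v-B(1-g)).$$

(2) The first MLP writes the constant $1$ using its bias. A head with constant score $1$ then averages the parity coordinate, giving $a_i=\lceil i/2\rceil/i$. Since $a_1=1$ and $a_i\le2/3$ for $i>1$, we have $\sigma(3a_i-2)=\mathbb 1\{i=1\}$. Averaging this indicator gives $1/i$, which we keep permanently. Any prescribed vector is a piecewise linear function of $1/i$ with $2N+1$ knots, so (1) applies.

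(3) Number the blocks by positive integers. Give token $j$ the number $a_j$ of its own block, or $0$ if it has none. Give token $i$ the number $a_i'$ of $A(i)$, or $-1$ if it has none. Also write the squares of these numbers, and $i$ and $i^2$. The scores

$$\pm\langle q_i,k_j\rangle-B(a_i'-a_j)^2$$

are then bilinear in $(h_i,h_j)$. Use them in two heads with values $\pm v_j$.

For $j\notin A(i)$, both scores are negative. For $j\in A(i)$, the identity $\sigma(t)-\sigma(-t)=t$ applies. So the heads write $1/i$ times the required sum into an empty register. In the next layer, use that register as the value of a head with score $i^2-B(i-j)^2$. Only $j=i$ contributes, and the head multiplies the register by $i$. ∎

Paired heads and large negative offsets appear in Bai et al. (2023) and Liu et al. (2025). Recovering positions by causal averaging follows Kazemnejad et al. (2023).

We use the following consequences freely. Each costs $O(1)$ layers.

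- By (1) and (2), any write can be restricted to prescribed tokens. A token can also extract a prescribed, position-dependent segment of a register, by masking and then summing the segments.
- By (3) with singleton blocks, a token can copy a register from a prescribed earlier token. It can also form an inner product or a scalar–vector product of its own registers.
- Say that a block *holds* a matrix $Y$ if its $r$-th token stores the $r$-th row $Y_r$. Give that token $e_r$ as well. By (3), any later token can multiply its own vector by $Y$ or by $Y^\top$, since $Yv=\sum_r\langle v,Y_r\rangle e_r$ and $Y^\top w=\sum_r\langle w,e_r\rangle Y_r$.

### A.2 Common Setup for Theorem 1

Apply $\Sigma^{-1/2}$ to a copy of each $x_n$. The signal becomes $\Sigma^{1/2}\beta^*$, which has the same support. Multiplying the final numerator by $\Sigma^{-1/2}$ undoes the change. We may therefore assume $\Sigma=I$.

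For an integer $m$, put

$$G=\frac1m\sum_{n\le m}x_nx_n^\top,\qquad c=\frac1m\sum_{n\le m}y_nx_n=G\beta^* .$$

By Lemma A.1(3) with the block $\{2,4,\dots,2m\}$, every token after position $2m$ can compute $c$, and can multiply its own vector by $G$, in $O(1)$ layers.

**Fact 1** (Foucart and Rauhut, 2013, Theorem 9.6). *Let the $x_n$ be independent and isotropic with sub-Gaussian norm at most $\kappa$. Let $s\le d$ and $\rho,\delta\in(0,1)$. If $m\ge C\rho^{-2}(s\log(ed/s)+\log(2/\delta))$, then with probability at least $1-\delta$, $\|(G-I)_{U,U}\|\le\rho$ for all $|U|\le s$.*

Choose $m=O(S\log(ed/S)+\log(1/\delta))$ so that, with probability at least $1-\delta/3$,

$$\|(G-I)_{U,U}\|\le1/10\qquad\text{for all }U\subseteq[d]\text{ with }|U|\le31S.\tag{3}$$

Choose $R$ so that the prompt lies in the compact set of Section A.1 with probability at least $1-\delta/3$. In case (b), $|y_n|\le b\|x_n\|$, so this can be ensured by an event involving only the $x_n$. We work on these two events.

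Both constructions use $O(S\log(2S))$ tokens after position $2m$ as working storage. Since

$$m+O(S\log(2S))=O\big(S\log d+\log(1/\delta)\big),$$

we can choose the constant in $N_0$ so that all these tokens lie at or before position $2N_0$.

We also need a rough reciprocal. Let $\varphi$ be $8/9$ times the piecewise linear interpolant of $1/t$ at the points $2^k$, $|k|\le30S$. On $[a,2a]$ the interpolant is $(3a-t)/(2a^2)$, and its product with $t$ lies in $[1,9/8]$. Hence

$$8/9\le t\varphi(t)\le1\qquad\text{for }2^{-30S}\le t\le2^{30S}.\tag{4}$$

The function $\varphi$ has $O(S)$ knots, so one MLP computes it.

### A.3 Proof of Theorem 1(b)

The perturbation $\xi$ in the next lemma is needed only for Remark 4.

**Lemma A.2.** *Suppose $\|(G-I)_{U,U}\|\le\rho$ for all $|U|\le4S$. Let $c=G\beta^*+\xi$, where $\beta^*$ is $S$-sparse and $\|\beta^*\|\le b$. Put $r_k=b(5\rho)^k$ and $\theta_k=2\rho r_k/\sqrt S$, and iterate*

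$$\beta^{(0)}=0,\qquad\beta^{(k+1)}=\mathcal S_{\theta_k}\big(\beta^{(k)}+c-G\beta^{(k)}\big).$$

*If $\|\xi_U\|\le\rho r_k$ for all $|U|\le2S$ and all $k<k_0$, then $\|\beta^{(k_0)}-\beta^*\|\le r_{k_0}$.*

*Proof.* Let $\Omega$ be the support of $\beta^*$. We show by induction that $\|\beta^{(k)}-\beta^*\|\le r_k$ and that $\beta^{(k)}$ has at most $S$ nonzero entries outside $\Omega$. Both claims hold for $k=0$.

Write $\beta^{(k+1)}=\mathcal S_{\theta_k}(\beta^*+a)$, where $a=(I-G)(\beta^{(k)}-\beta^*)+\xi$. The vector $\beta^{(k)}-\beta^*$ is $2S$-sparse, so

$$\|a_U\|\le2\rho r_k=\sqrt S\,\theta_k\qquad\text{for all }|U|\le2S .$$

A coordinate $j\notin\Omega$ survives thresholding only if $|a_j|>\theta_k$. By the last display, fewer than $S$ coordinates do. Thus $U=\Omega\cup\operatorname{supp}\beta^{(k+1)}$ has at most $2S$ elements, and

$$\|\beta^{(k+1)}-\beta^*\|\le\|a_U\|+\sqrt{2S}\,\theta_k\le2(1+\sqrt2)\rho r_k\le r_{k+1}.\qquad∎$$

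Below, a *fresh* block consists of consecutive tokens placed after position $2m$ and after all blocks used so far. What a block stores for later use is never overwritten. Since the blocks are disjoint, they can all use the same registers.

**Step 1: the support.** Every token after position $2m$ runs the iteration of Lemma A.2 with $\rho=1/10$. It stops at the first $k_0$ with $b2^{-k_0}\le\mu/3$. This takes $O(\log(2b/\mu))$ layers.

Put $\psi(t)=\sigma(t)-\sigma(t-1)$. The iterate has entries of magnitude at least $2\mu/3$ on $\Omega=\operatorname{supp}\beta^*$ and at most $\mu/3$ elsewhere. Therefore

$$\chi_j=\psi\big(3|\beta_j^{(k_0)}|/\mu-1\big)$$

is exactly the indicator of $\Omega$.

With $s_j=\sum_{l\le j}\chi_l$ and $s_0=0$, define $p_r\in\mathbb R^d$ for $1\le r\le S$ by

$$[p_r]_j=\psi(s_j-r+1)-\psi(s_{j-1}-r+1).$$

This is the basis vector of the $r$-th element of $\Omega$, or zero if $r>|\Omega|$. A token that is given $r$ computes it with one MLP. Let $P\in\mathbb R^{S\times d}$ have rows $p_r^\top$, and let a fresh block hold $P$.

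**Step 2: a small linear system.** Put $E=P(I-G)P^\top$. This matrix is symmetric, and $\|E\|\le1/10$ by (3). In a fresh block, token $r$ computes $p_r$ and then $P(I-G)p_r$. This block now holds $E$.

Since $P^\top P\beta^*=\beta^*$, we have $(I-E)P\beta^*=PG\beta^*=Pc$. Consequently,

$$\Delta:=\det(I-E)\in[0.9^S,1.1^S],\qquad \Delta\beta^*=P^\top\operatorname{adj}(I-E)\,Pc.\tag{5}$$

**Step 3: matrix powers.** Let $F$ be a square matrix of order at most $S+1$, and suppose a block holds $Y=[F,F^2,\dots,F^p]$. In a fresh block, token $r$ copies row $r$ of $Y$. It then multiplies the last segment of that row, which is row $r$ of $F^p$, on the right by $Y$. The result is row $r$ of $[F^{p+1},\dots,F^{2p}]$.

Thus $\lceil\log_2S\rceil$ doublings turn a block holding $F$ into one holding $[F,\dots,F^S]$. This uses $O(\log(2S))$ layers, $O(S\log(2S))$ tokens, and registers of length $O(S^2)$. Apply it to $F=E$.

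**Step 4: the determinant.** In the block holding the powers of $E$, token $r$ extracts the vector $([E^k]_{rr})_{k\le S}$. All later tokens sum these vectors and obtain the traces $\pi_k=\operatorname{tr}E^k$.

Write $\det(I-\lambda E)=\sum_{k=0}^Sa_k\lambda^k$. Newton's identities state that

$$a_0=1,\qquad a_k=-\frac1k\sum_{l=0}^{k-1}\pi_{k-l}\,a_l\quad(1\le k\le S).$$

Equivalently, $a=e_0+La$, where $L$ is indexed by $0,\dots,S$, with $L_{kl}=-\pi_{k-l}/k$ for $l<k$ and zeros elsewhere. As $L^{S+1}=0$,

$$a=e_0+\sum_{l=1}^SL^le_0 .$$

The matrix $L$ is a fixed linear function of $\pi$. In a fresh block, each token forms $L$ and keeps its own row. Apply Step 3 to $L$. In the resulting block, the token indexed by $k$ obtains $a_k$ by adding the first entries of its $S$ segments to the constant $\mathbb 1\{k=0\}$. All later tokens then collect $a=\sum_ka_ke_k$ and form $\Delta=\sum_ka_k$.

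**Step 5: the numerator.** As formal power series,

$$\operatorname{adj}(I-\lambda E)=\det(I-\lambda E)\sum_{k\ge0}\lambda^kE^k .$$

The left side has degree at most $S-1$. Truncating the right side and setting $\lambda=1$ gives

$$\operatorname{adj}(I-E)=\sum_{k=0}^{S-1}\omega_kE^k,\qquad \omega_k=a_0+\dots+a_{S-1-k}.$$

Each token of a fresh block of size $S$ computes $v=Pc$. One multiplication by $[E,\dots,E^S]^\top$ gives it all the vectors $E^kv$, because $E$ is symmetric. The token indexed by $k\in\{0,\dots,S-1\}$ keeps $E^kv$.

Every later token now forms $\sum_k\omega_kE^kv$ with one block sum and multiplies it by $P^\top$. By (5), the result is $\Delta\beta^*$.

In total we used $O(\log(2Sb/\mu))$ layers, $O(S\log(2S))$ working tokens, and $D=O(d+S^2)$. The argument applies to all $\beta^*\in\mathcal B(b,\mu)$ on the same event. ∎

*Proof of Remark 4.* Increase $R$ by $\mu/40$. With label noise $\epsilon_n$, we have $\xi=\frac1m\sum_{n\le m}\epsilon_nx_n$. For $|U|\le2S$, condition (3) gives $\|\xi_U\|\le\sqrt{1.1}\,\mu/40<\mu/30$. For $k<k_0$ we have $\rho r_k>\mu/30$, so Step 1 still finds $\Omega$. Steps 2–5 return $\Delta$ and $\Delta P^\top(I-E)^{-1}Pc$. The latter is $\Delta$ times the least-squares fit on $\Omega$ to the first $m$ demonstrations. The proof of Theorem 2 applies with this fit in place of $\beta^*$. ∎

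### A.4 Proof of Theorem 1(a)

**The algorithm.** Put $T=\min(30S,d)$ and $\beta_0=0$. At step $t$, let $j_t$ be the smallest index maximizing $|[c-G\beta_{t-1}]_j|$ among the indices not yet chosen. Let $\beta_t$ be the least-squares fit on $\{j_1,\dots,j_t\}$, which is unique by (3). The vector $c-G\beta_{t-1}$ vanishes on the chosen indices, so this is a run of OMP.

**Fact 2** (Zhang, 2011, Corollary 2.2, noiseless case). *If $\beta^*$ has $s$ nonzero entries and $\|(G-I)_{U,U}\|\le1/3$ for all $|U|\le31s$, then OMP returns $\beta^*$ after $30s$ steps.*

It follows that $\beta_T=\beta^*$. Indeed, if $T=30S$, Fact 2 applies, and further steps do not change an exact fit. If $T=d$, all indices are chosen and $G$ is invertible by (3).

**Removing the divisions.** We orthogonalize the chosen basis vectors in the inner product defined by $G$. Starting from $\Delta_0=1$, set

$$
v_t=e_{j_t}-\sum_{r<t}\frac{\langle w_r,Ge_{j_t}\rangle}{\nu_r}w_r,\qquad
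w_t=\varphi(\Delta_{t-1})\,\Delta_{t-1}v_t,
$$

$$
\nu_t=\langle w_t,Gw_t\rangle,\qquad\Delta_t=\nu_t\Delta_{t-1}.\tag{6}
$$

We claim that $\nu_t\in[1/2,2]$ for all $t\le T$. Suppose this holds before step $t$. Then (4) applies to $\Delta_{t-1}$, so $w_t$ is $v_t$ times a number in $[8/9,1]$.

The vector $v_t$ is supported on $\{j_1,\dots,j_t\}$ and has entry $1$ at $j_t$. Hence $\langle v_t,Gv_t\rangle\ge0.9$. It is a $G$-orthogonal projection of $e_{j_t}$, so $\langle v_t,Gv_t\rangle\le G_{j_tj_t}\le1.1$. This proves the claim, and in particular $\Delta_T\in[2^{-30S},2^{30S}]$.

The $w_r$ are $G$-orthogonal, so $\beta_t=\sum_{r\le t}\langle w_r,c\rangle w_r/\nu_r$. The numerator $z_t=\Delta_t\beta_t$ therefore satisfies

$$z_0=0,\qquad z_t=\nu_tz_{t-1}+\Delta_{t-1}\langle w_t,c\rangle w_t.\tag{7}$$

It remains to compute $e_{j_t}$ and $\Delta_{t-1}v_t$ in $O(\log d)$ layers per step.

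**Storage.** Let $\ell(t)$ be the largest power of two dividing $t$. Put

$$I_t=\{t-\ell(t)+1,\dots,t\},\qquad\Gamma_t=\prod_{r\in I_t}\nu_r .$$

We use two partitions, each with at most $1+\log_2T$ parts.

- The set $\{1,\dots,t-1\}$ is partitioned by the intervals $I_s$ obtained by starting at $s=t-1$ and replacing $s$ by $s-\ell(s)$ until it reaches zero.
- The set $I_t\setminus\{t\}$ is partitioned by the intervals $I_{t-2^a}$ with $1\le2^a<\ell(t)$, since $\ell(t-2^a)=2^a$. Call these indices $t-2^a$ the *children* of $t$.

Place blocks $A_1,\dots,A_T$ in this order after position $2m$. Block $A_t$ has one token for each $r\in I_t$. The total number of tokens is

$$\sum_{t\le T}\ell(t)\le T(1+\log_2T)=O(S\log(2S)).$$

Let $\chi_t$ be the indicator of $\{j_1,\dots,j_t\}$. We maintain the following invariant:

> After round $t$, the token of $A_t$ assigned to $r$ stores $w_r$ and $w_{t,r}:=(\Gamma_t/\nu_r)w_r$, together with $\Gamma_t,\Delta_t,z_t,\chi_t$.

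These values are never overwritten. In round $t$, every token of $A_t$ performs the four steps below. All positions it reads from are prescribed.

**Step 1: selection.** Copy $(\Delta_{t-1},z_{t-1},\chi_{t-1})$ from $A_{t-1}$, or use $(1,0,0)$ if $t=1$. Form

$$g=|\Delta_{t-1}c-Gz_{t-1}|-\chi_{t-1},$$

with the absolute value taken entrywise. Chosen indices have value $-1$, and the others have value $\Delta_{t-1}|[c-G\beta_{t-1}]_j|\ge0$. So the first maximizer of $g$ is $j_t$.

Compute $g_{\max}$ by $\lceil\log_2d\rceil$ rounds of pairwise maxima. For a constant $\Lambda$ fixed below, put

$$f_j=\sigma\big(1-\Lambda(g_{\max}-g_j)\big).$$

Suppose that

$$\text{every gap }g_{\max}-g_j\text{ is either }0\text{ or at least }1/\Lambda.\tag{8}$$

Then $f$ is the indicator of the set of maximizers, and $[e_{j_t}]_j=\sigma(f_j-\sum_{l<j}f_l)$.

**Step 2: orthogonalization.** Compute $Ge_{j_t}$ and initialize $(\gamma,v)=(1,e_{j_t})$. For each interval $I_s$ in the partition of $\{1,\dots,t-1\}$, copy $\Gamma_s$ and compute the block sum over $A_s$

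$$o_s=\sum_{r\in I_s}\langle Ge_{j_t},w_r\rangle\,w_{s,r}.$$

Then update $(\gamma,v)\leftarrow(\Gamma_s\gamma,\ \Gamma_sv-\gamma o_s)$.

This update subtracts $o_s/\Gamma_s=\sum_{r\in I_s}\langle w_r,Ge_{j_t}\rangle w_r/\nu_r$ from the ratio $v/\gamma$. At the end, $(\gamma,v)=(\Delta_{t-1},\Delta_{t-1}v_t)$.

**Step 3: update.** Compute $w_t=\varphi(\gamma)v$. Obtain $\nu_t,\Delta_t,z_t$ from (6) and (7), and set $\chi_t=\chi_{t-1}+e_{j_t}$.

**Step 4: rescaled copies.** The token assigned to $r=t$ starts with the pair $(w_t,w_t)$. A token assigned to $r\in I_s$, for a child $s$, copies from $A_s$ and starts with $(w_r,\nu_tw_{s,r})$.

For each child $s'$ in turn, every token copies $\Gamma_{s'}$. It multiplies its second vector by $\Gamma_{s'}$ unless $r\in I_{s'}$. It also accumulates $\Gamma_t=\nu_t\prod_{s'}\Gamma_{s'}$. In both cases the second vector ends as $(\Gamma_t/\nu_r)w_r$, which establishes the invariant.

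**Cost.** Each round takes $O(\log d+\log T)=O(\log d)$ layers and a bounded number of registers of length $d$. After round $T$, every token $i>2N_0$ copies $(\Delta_T,z_T)=(\Delta_T,\Delta_T\beta^*)$.

**Choice of $\Lambda$.** On the event (3), consider the recursion with exact selection of $j_t$. It does not involve $\Lambda$, and it produces $Td$ gaps. Let $\zeta$ be the smallest positive one, with $\zeta=\infty$ if there is none. Then $\zeta>0$, so

$$\mathbb P\big(\text{(3) holds and }\zeta<1/\Lambda\big)\to0\qquad\text{as }\Lambda\to\infty .$$

Fix $\Lambda$ making this probability at most $\delta/3$. Outside the three exceptional events, induction on $t$ shows that (8) holds in each round and that the network follows the exact recursion. The total failure probability is at most $\delta$. ∎

### A.5 Proof of Theorem 2

Let $x$ denote the original covariate stored in a token. In $O(1)$ layers, every token $i>2N_0$ computes

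$$\eta=1-\Delta\varphi(\Delta),\qquad u_i=\sqrt i\,\eta,$$

$$z_i=\varphi(\Delta)\big(\Delta\beta^*,\langle x,\Delta\beta^*\rangle\big)=(1-\eta)\big(\beta^*,\langle x,\beta^*\rangle\big).$$

By (4), $\eta\in[0,1/9]$. Set $u_i=0$ and $z_i=0$ for $i\le2N_0$. Give every token the constants $1,\sqrt i,i,i^2$ and an empty scratch coordinate.

The repeated layer uses $B=2N+1$ and the following heads.

- Head 1 has score $u_iu_j-B(i-j)^2$. Its value is $u_j$, added to the scratch coordinate.
- Head 2 has score $(u_i+\sqrt i)\,u_j-B(i-j)^2$. Its value is $z_j$, added to the register $z$.

Since $0\le u_j\le\sqrt j/9$, both scores are negative for $j<i$ and nonnegative for $j=i$. For $i>2N_0$, the attention layer therefore writes $u_i^3/i=\sqrt i\,\eta^3$ into the scratch coordinate. It also replaces $z_i$ by

$$z_i+\frac{u_i^2+\sqrt i\,u_i}{i}\,z_i=(1+\eta+\eta^2)z_i .$$

The MLP moves the scratch coordinate into $u_i$ and clears it. Tokens $i\le2N_0$ keep $u_i=0$ and $z_i=0$.

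The state now has its original form with $\eta^3$ in place of $\eta$. The same layer can thus be applied indefinitely. After $k$ copies,

$$z_{2n+1}=(1-\eta^{3^k})(\beta^*,y_{n+1})\qquad\text{for }N_0\le n\le N.\qquad∎$$

## B Deferred Proofs in Section 5

### B.1 Proof of Proposition 4

Use the setup of Section A.2 and Step 1 of Section A.3. We need only one block of $S$ working tokens, so any $N_0'\ge m+S$ suffices. Its $r$-th token knows $\chi$ and $p_r$.

**Nearly orthonormal measurements.** Starting from $v=0$, token $r$ repeats

$$v\leftarrow v+p_r-\chi\odot Gv .$$

The residual $p_r-\chi\odot Gv$ is supported on $\Omega$, and each step multiplies it by $(I-G)_{\Omega,\Omega}$. After $O(\log(2S))$ steps its norm is at most $1/(20\sqrt S)$. The token then stores

$$u_r=\chi\odot Gv,\qquad\lambda_r=\langle v,c\rangle=\langle u_r,\beta^*\rangle .$$

For $r>|\Omega|$ both are zero, and they remain zero below. If $\Omega$ is empty, the output is exactly zero.

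Otherwise, let $U$ be the square matrix whose rows are $u_1,\dots,u_{|\Omega|}$ restricted to $\Omega$. Then $\|U-I\|_F\le1/20$, so $F=UU^\top-I$ satisfies $\|F\|_F\le1/8$.

**A triangular Newton–Schulz iteration.** All tokens of the block simultaneously update

$$
(u_r,\lambda_r)\leftarrow\frac{3+\|u_r\|^2}2\,(u_r,\lambda_r)-\sum_{r'\le r}\langle u_r,u_{r'}\rangle\,(u_{r'},\lambda_{r'}).
$$

By Lemma A.1, this takes $O(1)$ layers. It preserves the relation $\lambda_r=\langle u_r,\beta^*\rangle$.

Let $L$ be the strictly lower triangular part of $F$ plus half its diagonal. Then $F=L+L^\top$ and $\|L\|_F\le\|F\|_F/\sqrt2$. The update is $U\leftarrow(I-L)U$, so the new error matrix is

$$F'=(I-L)(I+F)(I-L)^\top-I=LL^\top-LF-FL^\top+LFL^\top .$$

With $f=\|F\|_F\le1/8$, this gives

$$\|F'\|_F\le(\tfrac12+\sqrt2)f^2+\tfrac12f^3\le2f^2 .$$

After $k$ updates, $2\|F\|_F\le4^{-2^k}$.

Finally, each later token computes $\sum_r\lambda_ru_r$. This vector is supported on $\Omega$ and equals $U^\top U\beta^*_\Omega$ there. Since $U$ is square, $\|U^\top U-I\|=\|F\|$. Thus $k=O(\log\log(1/\varepsilon))$ updates prove the proposition for $\Sigma=I$.

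For general $\Sigma$, this argument bounds the relative error in the norm $\|\Sigma^{1/2}\cdot\|$. Running it with accuracy $\varepsilon/\sqrt{\operatorname{cond}\Sigma}$ gives the Euclidean bound. This adds $O(\log\log(4\operatorname{cond}\Sigma))$ layers, so in this proposition alone the implicit constant in $K$ also depends on $\Sigma$. ∎

### B.2 Proof of Theorem 5 and Corollary 6

**Fact 3** (Remez, 1936). *If $g$ is a real polynomial of degree at most $p$, $I$ is a bounded interval, and $A\subseteq I$ has measure $|A|>0$, then $\sup_I|g|\le(4|I|/|A|)^p\sup_A|g|$.*

**Existence of $\tau$.** Given the support of $\beta^*$, the vector $Z_1$ has a density on a Euclidean space. The vector $Z_u$ is its image under a linear map that tends to the identity as $u\to1$. Such maps act continuously on $L^1$, and there are finitely many supports. Hence the total variation distance tends to zero.

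In the Gaussian case, scaling one standard Gaussian coordinate by $u$ or $1/u$, with $u\ge1$, gives Kullback–Leibler divergence at most $(u-1)^2$ from the original. By Pinsker's inequality, the total variation distance is at most $\tau\sqrt{(nd+S)/2}$. This is below $1/8$ for the stated $\tau$.

**Reduction to one variable.** The instance $Z_u$ has the same labels $y_1,\dots,y_n$ as $Z_1$. Keep the independent query $x_{n+1}$ unchanged. The first $2n+1$ input tokens are then affine in $u$, while the target is $\beta^*/u$.

For each $u\in[1,1+\tau]$, the estimator succeeds on $Z_u$ with probability at least $3/8$. By Fubini's theorem, there is a realization of $(Z_1,x_{n+1})$ with $\beta^*\ne0$ for which it succeeds on a set $A\subseteq[1,1+\tau]$ of measure at least $3\tau/8$. Fix this realization and put

$$f(u)=\frac{\langle\hat\beta_n(u),\beta^*\rangle}{\|\beta^*\|^2}.$$

Then $|uf(u)-1|\le\varepsilon$ for $u\in A$.

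Suppose $[1,1+\tau]$ splits into at most $J$ intervals, on each of which $f$ is a polynomial of degree at most $p$. One of them meets $A$ in measure at least $3\tau/(8J)$. Let $f_0$ be the polynomial on that interval. The polynomial $g(u)=uf_0(u)-1$ has degree at most $p+1$ and satisfies $g(0)=-1$. Fact 3 with $I=[0,2]$ gives $1\le(22J/\tau)^{p+1}\varepsilon$, that is,

$$\log(1/\varepsilon)\le(p+1)\log(22J/\tau).\tag{9}$$

**Part (a).** Consider an interval on which the first $2n+1$ tokens after layer $k-1$ are polynomials in $u$ of degree at most $3^{k-1}$.

Layer $k$ has at most $M(2n+1)^2$ relevant attention scores, each of degree at most $2\cdot3^{k-1}$. Cut the interval at the roots of those scores that are not identically zero. This gives at most $W3^k$ subintervals. On each, the attention output is a polynomial of degree at most $3^k$.

The MLP has $D'(2n+1)$ relevant preactivations. Cutting at their roots multiplies the number of intervals by at most $W3^k$ and does not raise the degree.

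By induction, we may take $p=3^K$ and $J=(W3^K)^{2K}$. Substituting in (9) proves (a).

**Part (b).** On $Z_u$, iteration (1) thresholds the vector

$$\beta^{(k)}-\tfrac1{2n+1}M^{(k)}\big(u^2X_n^\top X_n\beta^{(k)}-uX_n^\top y_{1:n}\big).$$

Each iteration raises the degree by at most two. It cuts each interval at the roots of at most $2d$ polynomials of degree at most $2K$. So we may take $p=2K$ and $J=(1+4dK)^K$, and (9) proves (b).

**Label prediction.** For a continuous task distribution, $y_{n+1}\ne0$ almost surely. On $Z_u$ the target label is $y_{n+1}/u$. Repeat the argument with $f(u)=\hat y_{n+1}(u)/y_{n+1}$. Since $x_{n+1}$ does not vary with $u$, both read-outs are fixed linear functions of the output token along this family. The same values of $p$ and $J$ apply, which proves the converse in Corollary 6. ∎
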